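\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\argmin}{\operatorname*{arg\,min}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Divide-and-Conquer ERM Beyond Averaging:\\ Minimax Aggregation by Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In divide-and-conquer learning, each of $m$ processors minimizes the empirical risk of its $n$ examples, and a server combines the minimizers. If the loss is smooth and strongly convex but no third derivative is controlled, their average can be no better than one of them. We determine what the best combination achieves, in every fixed dimension $d\ge2$ and for $m\le\sqrt N$, where $N=mn$. From the minimizers alone, no rule improves on an excess risk of order $1/n$. If one processor also reports the covariance of its gradients, the minimax excess risk becomes $1/(nm^{2/d})$ up to logarithmic factors, and an optimal transport median attains it. The reason is that the scatter of the local minimizers determines the gradient of the risk, through Brenier's theorem. If the server holds $m$ examples, a Bregman centroid attains the centralized rate $1/N$ in any Hilbert space. Our main tool is a pointwise stability theorem for bi-Lipschitz Brenier maps. It also gives their minimax estimation rate in local supremum norm, with no continuity assumption on the density.
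\end{abstract}

\section{Introduction}
When a data set is too large for one processor, the simplest remedy is to split it, fit a model on each part, and combine the fitted models. This needs one round of communication and no change to the local solver.

Let $N=mn$ examples be drawn independently from a distribution $\PP$ on $\mathcal Z$ and split into blocks $\mathcal S_1,\dots,\mathcal S_m$ of size $n$. Given a loss $\ell$ on a Hilbert space $\mathcal H$, processor $i$ performs empirical risk minimization (ERM):
\[
\hat f_i=\argmin_{f\in\mathcal H}\hat R_i(f),\qquad \hat R_i(f)=\frac1n\sum_{z\in\mathcal S_i}\ell(f,z).
\]
The usual global estimator is the average $\bar f=\frac1m\sum_i\hat f_i$. It is well understood for the square loss \cite{ZDW15,LGZ} and for losses with a Lipschitz Hessian \cite{ZDW13,RN}.

Liu, Ding and Wang \cite{LDW} ask whether the centralized rate holds with up to $\sqrt N$ processors when the loss is only smooth, Lipschitz and strongly convex. They propose that the \emph{diversity} of the local estimators is what makes this possible (see also \cite{LLW}). For the average there is an obstacle: under these assumptions its bias can have the same order as the error of one processor \cite{ZDW13}. This leaves a more basic question. How much do the local estimators know, and how should they be combined?

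We answer this question. Diversity does carry the missing information, but one must use the shape of the cloud $\{\hat f_i\}$ as well as its size. Up to a small error, the gradient of the risk is the optimal transport map from this cloud to a Gaussian distribution. Our contributions are as follows.\footnote{The notation $\tilde O$ hides constants and powers of $\log m$.}
\begin{itemize}
\item \textbf{Result I.} Let $\mathcal H=\RR^d$, $d\ge2$ and $m\le\sqrt N$. From the local estimators and one gradient covariance matrix, a transport median attains excess risk $\tilde O(1/(nm^{2/d}))$.
\item \textbf{Result II.} This rate is optimal, even if all derivatives of the local losses at the local estimators are reported. Without the covariance matrix, no rule beats the one-processor rate $1/n$.
\item \textbf{Result III.} If the server has $m$ examples of its own, a Bregman centroid of the local estimators attains $O(1/N)$ for $m\le\sqrt N$ in every Hilbert space. For a natural class of losses these examples may be unlabeled.
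\item \textbf{Result IV.} A bi-Lipschitz Brenier map to a Gaussian can be estimated from $m$ samples at the optimal rate $\tilde O(m^{-1/d})$, uniformly on compact sets. Under this assumption the rate was, to our knowledge, known only in $L^2$.
\end{itemize}

Section II states the results, Section III relates them to earlier work, and Section IV concludes. Section V contains the proofs.

\section{Main Results}
Write $R(f)=\E_z\ell(f,z)$ for the risk, assumed finite, and $f_*$ for its minimizer. Except in Theorem~\ref{thm:breg}, $\mathcal H=\RR^d$ with $d\ge2$. The standard Gaussian density is $\gamma$, and $B(x,r)$ is a Euclidean ball. We identify a density with its measure.

For a probability density $p$ on $\RR^d$, exactly one gradient of a convex function, up to $p$-null sets, pushes $p$ forward to $\gamma$ \cite{Bre,McC}. This is the \emph{Brenier map}. The point it sends to the origin is the \emph{transport median}, or Monge--Kantorovich median, of $p$ \cite{CGHH}.

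\begin{definition}[Potentials]
For $K\ge1$, let $\mathcal C_K$ be the set of $K^{-1}$-strongly convex functions $\Phi$ on $\RR^d$ with $K$-Lipschitz gradient and $\|\nabla\Phi(0)\|\le K$. Put
\[
p_\Phi=\gamma(\nabla\Phi)\det D^2\Phi .
\]
This is the density of $(\nabla\Phi)^{-1}(\xi)$ for $\xi\sim\gamma$. Its transport median is $\argmin\Phi$, which has norm at most $K^2$.
\end{definition}

\begin{definition}[$\delta$-fit]\label{def:fit}
Let $0<\delta<1/e$. Let $\Lambda$ and $b$ be the smallest integer powers of two with $\Lambda\ge\log(1/\delta)$ and $b\ge\delta^{2/d}$. Let $\mathcal Q$ be the set of dyadic cubes in $\Omega=[-\Lambda,\Lambda)^d$ with side in $[b,1/\Lambda]$. For a signed measure $\nu$, put
\[
\|\nu\|_Q=\sup\Big\{\Big|\int_Qa\,d\nu\Big|:\ a\text{ affine},\ \sup_Q|a|\le1\Big\}.
\]
A potential $\Phi$ \emph{$\delta$-fits} a measure $\mu$ if
\[
\|p_\Phi-\mu\|_Q\le\delta\sqrt{p_\Phi(Q)}+\delta^2\qquad\text{for all }Q\in\mathcal Q .
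\]
\end{definition}
Thus a fit matches the mass and first moments of each cube, up to an error of the size of sampling noise.

\subsection{Assumptions}
\begin{assumption}\label{as:loss}
For every $z$, the function $\ell(\cdot,z)$ is $\eta$-strongly convex and has a $G$-Lipschitz gradient. Moreover, $\|\nabla\ell(f_*,z)\|\le L$ almost surely.
\end{assumption}
Examples are the ridge-penalized squared hinge, Huber and expectile losses on bounded data. None of them has a continuous second derivative. All local estimators lie within distance $L/\eta$ of $f_*$. On that ball the loss is Lipschitz and the covering number is logarithmic, as in \cite{LDW}.

\begin{assumption}\label{as:cov}
The matrix $\Sigma=\E[\nabla\ell(f_*,z)\nabla\ell(f_*,z)^\top]$ satisfies $\Sigma\succeq\sigma^2I$ for some $\sigma>0$.
\end{assumption}

\subsection{Risk Bounds}
Fix $K=\max\{1,\,2L^2/\eta,\,2G/\sigma^2,\,8GL/(\sigma\eta)\}$ and $m'=\lfloor m/2\rfloor$. The \emph{transport median estimator} is defined in three steps.
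\begin{enumerate}
\item Each processor sends $\hat f_i$. Processor 1 also sends
$\hat\Sigma=\frac1n\sum_{z\in\mathcal S_1}\nabla\ell(\hat f_1,z)\nabla\ell(\hat f_1,z)^\top$.
\item The server computes $f^\circ=\frac1{m'}\sum_{i\le m'}\hat f_i$ and the empirical distribution $\hat\mu$ of the points
\[
Y_i=\sqrt n\,\hat\Sigma^{1/2}(\hat f_i-f^\circ),\qquad m'<i\le m .
\]
\item With $\delta=(\log m)^2/\sqrt m$, it picks any $\hat\Phi\in\mathcal C_K$ that $\delta$-fits $\hat\mu$ and returns
\[
\tilde f=f^\circ+n^{-1/2}\,\hat\Sigma^{-1/2}\argmin\hat\Phi .
\]
\end{enumerate}
Apart from the value of $K$, the server needs no knowledge of the loss.

\begin{theorem}\label{thm:ot}
Under Assumptions \ref{as:loss} and \ref{as:cov}, there are $m_0$ and $C$, depending only on $d,\eta,G,L,\sigma$, with the following property. If $m_0\le m\le\sqrt N$, then with probability at least $1-1/m$ the matrix $\hat\Sigma$ is invertible, a fitting potential exists, and every fitting potential gives
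\[
R(\tilde f)-R(f_*)\le\frac{C(\log m)^C}{n\,m^{2/d}} .
\]
\end{theorem}
In the plane this is the centralized rate $\tilde O(1/N)$. The next theorem shows that the covariance matrix cannot be omitted and that the exponent $2/d$ cannot be improved.

\begin{theorem}\label{thm:low}
For every $d\ge2$ there are positive constants $\eta,G,L,\sigma,c,n_0$ with the following property. In each case below, for all $m$ and $n$ in the stated range, there are a loss and two distributions satisfying Assumptions \ref{as:loss} and \ref{as:cov} such that every rule suffers the stated excess risk, under one of the two distributions, with probability at least $1/3$. The rule may be randomized and may know the loss.
\begin{itemize}
\item[(a)] Let $n\ge n_0$ and $m\le\sqrt N$. If the rule sees only $\hat f_1,\dots,\hat f_m$, its excess risk is at least $c/n$.
\item[(b)] Let $m$ and $n$ be arbitrary. Suppose the rule also sees $\Sigma$ and, for all $i$ and $z\in\mathcal S_i$, the value and all derivatives of $\ell(\cdot,z)$ at $\hat f_i$. Then its excess risk is at least $c/(nm^{2/d})$.
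\end{itemize}
\end{theorem}
Part (a) covers means, trimmed means, and coordinatewise, geometric and Tukey medians. Part (b) covers Hessian-weighted averages, plug-in bias corrections and our own estimator. Hence the minimax excess risk, given the local estimators and the covariance, is $1/(nm^{2/d})$ up to powers of $\log m$.

\begin{remark}
Theorem 1 of \cite{LDW} allows about $\sqrt N$ processors when its diversity parameter $\tau$ is treated as a constant. That parameter is a lower bound on $\frac1{2m}\sum_i\|\hat f_i-\bar f\|^2$. By \eqref{eq:basic} below, this quantity has mean at most $L^2/(2\eta^2n)$, so $\tau$ must shrink with $n$. Theorem~\ref{thm:low}(a) shows that neither a better analysis nor a different function of the local estimators gives the centralized rate from the assumptions on the loss alone.
\end{remark}

\subsection{Risk Bounds with Data at the Server}
The dimension enters Theorem~\ref{thm:ot} because the server must learn the shape of $R$ from the cloud. A few examples remove this cost. Suppose the server holds $k$ further independent examples, with empirical risk $\hat R_0$. Define the \emph{Bregman centroid} $\check f$ as the unique solution of
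\begin{equation}\label{eq:centroid}
\nabla\hat R_0(\check f)=\frac1m\sum_{i=1}^m\nabla\hat R_0(\hat f_i).
\end{equation}
Computing it takes one strongly convex minimization.

\begin{theorem}\label{thm:breg}
Let $\mathcal H$ be a separable Hilbert space and $\kappa=G/\eta$. Under Assumption \ref{as:loss},
\[
\E R(\check f)-R(f_*)\le\frac{\kappa^3L^2}{2\eta}\Big(\frac1N+\frac1{nk}+\frac{16\kappa^2}{n^2}\Big).
\]
In particular, the excess risk is $O(1/N)$ when $m\le\sqrt N$ and $k\ge m$.
\end{theorem}
When $m\le\sqrt N$, one block contains at least $m$ examples, so a processor can act as the server. This gives the rate and the range of $m$ sought in \cite{LDW}, with the same messages, and with no covering number or diversity assumption.

\begin{remark}
Suppose $z=(x,y)$ and $\ell(f,z)$ is the sum of a function of $(f,x)$ and a function affine in $f$. This holds for the square and logistic losses \cite{PNNC}, and for $\int_0^{\langle f,x\rangle}(g(t)-y)\,dt$ with any nondecreasing Lipschitz link $g$, with or without a ridge penalty. The labels then cancel in \eqref{eq:centroid}, so unlabeled examples suffice.
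\end{remark}

\subsection{Pointwise Stability of Brenier Maps}
Theorem~\ref{thm:ot} rests on the following deterministic statement.

\begin{theorem}\label{thm:stab}
Let $d\ge2$. There is $C=C(d,K)$ such that, whenever $\Phi_0,\Phi_1\in\mathcal C_K$ both $\delta$-fit the same measure,
\[
\sup_{\|x\|\le K^2}\|\nabla\Phi_1(x)-\nabla\Phi_0(x)\|\le C\,\delta^{2/d}\,\big(\log(1/\delta)\big)^C .
\]
\end{theorem}

\begin{remark}
Given $m$ independent samples from $p_\Phi$, inequality \eqref{eq:bern} shows that $\Phi$ fits their empirical distribution with $\delta=(\log m)^2/\sqrt m$, with high probability. Any fitting potential therefore estimates $\nabla\Phi$ to within $\tilde O(m^{-1/d})$ on $B(0,K^2)$. Enlarging $K$ covers any compact set. For $K\ge2$, the construction for Theorem~\ref{thm:low}(b), with Gaussian $\xi_i$, shows that $m^{-1/d}$ cannot be improved even at one point.
\end{remark}

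\begin{table}[t]
\caption{One-round risk bounds for smooth, strongly convex problems, with fixed $d\ge2$ and $m\le\sqrt N$. Logarithmic factors are omitted.}
\label{tab}
\centering
\begin{tabular}{llll}
\toprule
Source & The server sees & Further condition & Excess risk\\
\midrule
\cite{ZDW13} & local ERMs & Lipschitz Hessian & $1/N$\\
\cite{SSG19} & specially designed gradient messages & none & $1/(nm^{2/d})$\\
Theorem \ref{thm:low}(a) & local ERMs & none & $1/n$ (optimal)\\
Theorems \ref{thm:ot}, \ref{thm:low}(b) & local ERMs and one covariance matrix & Assumption \ref{as:cov} & $1/(nm^{2/d})$ (optimal)\\
Theorem \ref{thm:breg} & local ERMs and $m$ examples & none & $1/N$\\
\bottomrule
\end{tabular}
\end{table}

\section{Comparison with Related Work}
Table~\ref{tab} summarizes the closest results. Zhang, Duchi and Wainwright \cite{ZDW13} prove the bound $O(1/N+1/n^2)$ for averaging under a Lipschitz Hessian. They also show by example that averaging can fail without it, and another such example is in \cite{SSZ}. These negative results concern one rule, while Theorem~\ref{thm:low}(a) concerns all rules. Minsker \cite{Min} merges local estimators by medians when they are nearly normal. Under Assumption~\ref{as:loss} they need not be nearly normal, or even nearly symmetric.

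Sharifnassab, Salehkaleybar and Golestani \cite{SSG19,SSG21} obtain the rate $1/(nm^{2/d})$ under similar first-order assumptions. Their processors send gradient differences on a random multiresolution grid. They also prove that, in their setting, no protocol with messages of polylogarithmic length does better. Theorem~\ref{thm:ot} shows that this rate is already available from the ordinary local ERMs and one matrix.

The Bregman centroid is close to KL-averaging, which Liu and Ihler \cite{LI} analyze asymptotically for smooth likelihood models. It is also related to the gradient-corrected objectives of \cite{SSZ,JLY,LLMY}, which require processors to evaluate gradients at a common point. Our proof of Theorem~\ref{thm:breg} uses the replace-one argument of \cite{BE}.

Transport medians and quantiles are due to \cite{CGHH}. Recovering a convex objective from the distribution of its perturbed optimizers is a known identification strategy in economics \cite{CGHP}. Optimal $L^2$ rates for Brenier maps are proved in \cite{HR,MBNW24,DNP}, including the rate $m^{-1/d}$ for bi-Lipschitz maps. Interpolating this with the Lipschitz bound gives only $m^{-2/(d(d+2))}$ at a point; see \cite{GS} for local uniform rates. Sharper local results \cite{MBNW23,GHO} assume smooth or constant densities. We cannot assume this, since $p_\Phi$ involves the Hessian of the risk, which may be discontinuous.

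The proof of Theorem~\ref{thm:stab} borrows three ideas: interpolation between potentials, as in \cite{DM}; a dual Bochner identity, as in \cite{Kla}; and duality on dyadic annuli, as in maximum-norm finite element estimates \cite{SW}. The new step is Lemma~\ref{lem:H2}. It gives a second-derivative estimate for the \emph{averaged} linearized operator that does not depend on any modulus of continuity of the coefficients.

\section{Conclusion}
Under first-order assumptions, the value of $m$ local ERMs depends on what else the server knows. They improve on one processor by a factor of order $1$ with no side information, about $m^{2/d}$ with one covariance matrix, and $m$ with $m$ examples. Three questions remain open.
\begin{itemize}
\item[1)] We give no efficient method for finding a fitting potential. Does the ordinary empirical transport median attain the same rate?
\item[2)] The constant and the logarithmic exponent in Theorem~\ref{thm:ot} are not sharp, and the constant deteriorates as $\sigma\to0$. Can Assumption~\ref{as:cov} be removed?
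\item[3)] What is the minimax risk for $m>\sqrt N$, where higher cumulants of the gradient should matter?
\end{itemize}

\section{Proof}
Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $d,\eta,G,L,\sigma$, or only on $d,K$ in statements about $\mathcal C_K$.

\subsection{The Key Idea}
Since $\nabla\hat R_i(\hat f_i)=0$ and $\hat f_i$ is close to $f_*$, we expect
\[
\sqrt n\,\nabla R(\hat f_i)=\sqrt n\,(\nabla R-\nabla\hat R_i)(\hat f_i)\approx-\sqrt n\,\nabla\hat R_i(f_*)\approx\mathcal N(0,\Sigma).
\]
The classical analysis now replaces $\nabla R$ by a linear map, which requires a continuous Hessian. We read the relation differently: the gradient of a convex function pushes the law of $\hat f_i$ to a Gaussian. Such a map is unique, so this law and $\Sigma$ determine $\nabla R$, and hence $f_*$. Theorem~\ref{thm:stab} makes the uniqueness quantitative at a single point.

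We record some elementary bounds. Strong convexity and $\E\nabla\ell(f_*,z)=0$ give
\begin{equation}\label{eq:basic}
\eta\|\hat f_i-f_*\|\le\|\nabla\hat R_i(f_*)\|\le L,\qquad \E\|\hat f_i-f_*\|^2\le\frac{L^2}{\eta^2n}.
\end{equation}
For $\Phi\in\mathcal C_K$ we have $c\|y\|-C\le\|\nabla\Phi(y)\|\le C(1+\|y\|)$ and $K^{-d}\le\det D^2\Phi\le K^d$. With $B_*=B(0,K^2+6)$, it follows that, outside a null set,
\begin{gather}
p_\Phi(y)\le Ce^{-c\|y\|^2},\qquad p_\Phi\ge c\ \text{ on }B_*,\label{eq:D1}\\
c\le p_\Phi(y')/p_\Phi(y)\le C\quad\text{if }y\in\Omega\text{ and }\|y-y'\|\le2\sqrt d/\Lambda .\label{eq:D2}
\end{gather}

\subsection{Proof of Theorem \ref{thm:ot}}
We use Theorem~\ref{thm:stab}, which is proved independently in Section~\ref{sec:stab}, and two lemmas. Note that $m\le\sqrt N$ means $m\le n$.

\begin{lemma}[{\cite[Theorem 1.1]{Zai}}, in coupling form via Strassen's theorem]\label{lem:zai}
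Let $X$ be a sum of independent centered vectors in $\RR^d$, each of norm at most $M$. For every $\lambda>0$, one can couple $X$ with a centered Gaussian vector $\xi$ of the same covariance so that
$\PP(\|X-\xi\|>\lambda)\le C_d\exp(-\lambda/(C_dM))$,
where $C_d$ depends only on $d$.
\end{lemma}

\begin{lemma}\label{lem:lin}
Let $2\le m\le n$. For each $i$, with probability at least $1-Cm^{-2}$,
\[
\sqrt n\,\|\nabla\hat R_i(f_*)\|\le C\sqrt{\log m},\qquad
\sqrt n\,\|\nabla R(\hat f_i)+\nabla\hat R_i(f_*)\|\le\frac{C\log m}{\sqrt m}.
\]
\end{lemma}
\begin{proof}
The first bound is Hoeffding's inequality in each coordinate. By \eqref{eq:basic}, it places $\hat f_i$ in $B(f_*,r)$ with $r=C\sqrt{\log m/n}$.

Put $W(f)=\nabla R(f)-\nabla\hat R_i(f)+\nabla\hat R_i(f_*)$. For fixed $f\in B(f_*,r)$, this is an average of $n$ independent centered vectors of norm at most $2Gr$. The map $W$ is $2G$-Lipschitz. The ball has an $(r/\sqrt m)$-net with at most $(3\sqrt m)^d$ points. Hoeffding's inequality and a union bound give, with probability at least $1-m^{-2}$,
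\[
\sup_{B(f_*,r)}\|W\|\le Cr\sqrt{\log m/n}+2Gr/\sqrt m\le Cr\sqrt{\log m/m}.
\]
Evaluating $W$ at $\hat f_i$ gives the second bound.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ot}}]
We take $m_0$ large and show that the rescaled risk is itself a fitting potential.

\emph{Step 1: normalization.} Apply Chebyshev's inequality to $\frac1{m'}\sum_{i\le m'}\|\hat f_i-f_*\|$ and use \eqref{eq:basic}. This gives $\|f^\circ-f_*\|\le5L/(\eta\sqrt n)$, except with probability $1/(16m')\le1/(4m)$.

Replacing $\hat f_1$ by $f_*$ changes each gradient in $\hat\Sigma$ by at most $G\|\hat f_1-f_*\|$. Lemma~\ref{lem:lin} and Hoeffding's inequality in each entry therefore give $\|\hat\Sigma-\Sigma\|\le C\sqrt{\log m/n}$, except with probability $Cm^{-2}$.

Condition on the first $m'$ blocks and assume both bounds. Then $\frac12\sigma^2I\preceq\hat\Sigma\preceq2L^2I$ and $\|\hat\Sigma^{-1/2}-\Sigma^{-1/2}\|\le C\sqrt{\log m/n}$. By the choice of $K$, the function
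\[
\Phi_*(y)=nR\big(f^\circ+n^{-1/2}\hat\Sigma^{-1/2}y\big)
\]
belongs to $\mathcal C_K$. Write $p=p_{\Phi_*}$. The points $Y_i$, $i>m'$, are independent with a common law $\mu$.

\emph{Step 2: $\mu$ is close to $p$.} We have $\nabla\Phi_*(Y_i)=\sqrt n\,\hat\Sigma^{-1/2}\nabla R(\hat f_i)$. By Lemma~\ref{lem:lin}, except with probability $Cm^{-2}$, this vector is within $C\log m/\sqrt m$ of
\[
X=-\sqrt n\,\Sigma^{-1/2}\nabla\hat R_i(f_*).
\]
Lemma~\ref{lem:zai} applies to $X$ with $M=L/(\sigma\sqrt n)$, $\lambda=C\log m/\sqrt n$ and $\xi\sim\gamma$. The point $Y'=(\nabla\Phi_*)^{-1}(\xi)$ has density $p$, and
\[
\PP(\|Y_i-Y'\|>\epsilon)\le Cm^{-2},\qquad \epsilon=C\log m/\sqrt m .
\]
Let $Q\in\mathcal Q$ have side $\rho$, so that $\rho\ge b\ge\delta\ge\epsilon$. An affine function bounded by $1$ on $Q$ is $(2/\rho)$-Lipschitz. By \eqref{eq:D2}, the $\epsilon$-neighborhood of $\partial Q$ has $p$-mass at most $C(\epsilon/\rho)p(Q)$. Hence
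\begin{equation}\label{eq:bias}
\|\mu-p\|_Q\le C\frac{\epsilon}{\rho}\,p(Q)+Cm^{-2}\le C\epsilon\sqrt{p(Q)}+Cm^{-2}.
\end{equation}
The last step uses $p(Q)\le C\rho^d\le C\rho^2$. The first inequality also gives $\mu(Q)\le Cp(Q)+Cm^{-2}$.

\emph{Step 3: sampling error.} Let $c_Q$ be the center of $Q$. Up to a constant factor, $\|\nu\|_Q$ is the largest absolute $\nu$-integral of the $d+1$ functions $1_Q(y)$ and $1_Q(y)(y-c_Q)_j/\rho$. Over all $Q\in\mathcal Q$ there are at most $m^2$ such functions. By Bernstein's inequality, except with probability $m^{-2}$,
\begin{equation}\label{eq:bern}
\|\hat\mu-\mu\|_Q\le C\sqrt{\frac{\mu(Q)\log m}{m}}+\frac{C\log m}{m}\qquad\text{for all }Q\in\mathcal Q .
\end{equation}
Since $\delta=(\log m)^2/\sqrt m$ and $m\ge m_0$, adding \eqref{eq:bias} and \eqref{eq:bern} shows that $\Phi_*$ $\delta$-fits $\hat\mu$.

\emph{Step 4: conclusion.} Let $\hat\Phi$ be any fitting potential and $\hat y$ its minimizer. Then $\|\hat y\|\le K^2$ and $\nabla\hat\Phi(\hat y)=0$. Strong convexity and Theorem~\ref{thm:stab} give
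\[
n\big(R(\tilde f)-R(f_*)\big)=\Phi_*(\hat y)-\min\Phi_*\le\frac K2\|\nabla\Phi_*(\hat y)\|^2\le C(\log m)^Cm^{-2/d}.
\]
The total failure probability is at most $1/(4m)+Cm^{-2}\le1/m$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}
We quote two results and then construct one distribution with two different transport medians.

\begin{lemma}[Caffarelli's contraction theorem \cite{Caf}; see \cite{CP} for this form]\label{lem:caf}
Let $e^{-V}$ and $e^{-W}$ be smooth probability densities on $\RR^d$ with $0\preceq D^2V\preceq\beta I$ and $D^2W\succeq\alpha I$, where $\alpha>0$. Then the Brenier map from $e^{-V}$ to $e^{-W}$ is $\sqrt{\beta/\alpha}$-Lipschitz.
\end{lemma}

\begin{lemma}[{A case of \cite[Theorem 1.1]{BCG}}]\label{lem:bcg}
Let $U_1,U_2,\dots$ be independent and uniform on $[-\sqrt3,\sqrt3]$. The relative entropy of $n^{-1/2}\sum_{l\le n}U_l$ with respect to $\mathcal N(0,1)$ is $o(1/n)$.
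\end{lemma}

\begin{lemma}\label{lem:two}
For $d\ge2$ there are a distribution $\mu$, positive definite matrices $\Sigma_0,\Sigma_1$, and strongly convex functions $\Psi_0,\Psi_1$ with Lipschitz gradients and different minimizers, such that $T_j=(\nabla\Psi_j)^{-1}$ pushes $\mathcal N(0,\Sigma_j)$ forward to $\mu$ for $j=0,1$.
\end{lemma}
\begin{proof}
Let $\gamma_1$ and $\Gamma$ be the standard normal density and distribution function on $\RR$. Choose a nonzero, odd, smooth, compactly supported $g$ with $g\le0$ on $(0,1)$, $g\ge0$ on $(1,\infty)$ and $\int_0^\infty g\gamma_1=0$. Let $\mu$ be the product of $d$ copies of the density $(1+\epsilon g)\gamma_1$, which has median $0$. For $e=(1,1,0,\dots,0)$,
\[
\mu\{\langle y,e\rangle>0\}=\frac12+4\epsilon\int_0^\infty g\gamma_1\,(\Gamma-\Gamma(1))+O(\epsilon^2),
\]
and the integral is positive. Fix $\epsilon>0$ so small that this probability exceeds $1/2$ and the Hessian of $-\log\mu$ lies between $I/2$ and $2I$. Then fix $a>0$ with $\mu\{\langle y,e\rangle\ge a\}>1/2$.

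Take $\Sigma_0=I$ and $\Sigma_1=ee^\top+\alpha^2I$ with $\alpha>0$. Let $T_j$ be the Brenier map from $\mathcal N(0,\Sigma_j)$ to $\mu$. By Lemma~\ref{lem:caf} in both directions, $T_j$ and its inverse $\nabla\Psi_j$ are Lipschitz, so $\Psi_j$ is strongly convex. The map $T_0$ is the coordinatewise monotone rearrangement, so $T_0(0)=0$.

It remains to show that $T_1(0)\ne0$ for small $\alpha$. (Degenerating the covariance in this way is suggested by \cite{CGS}.) Suppose $T_1(0)=0$. Write $X=Z_0e+\alpha Z$ with independent standard Gaussians $Z_0\in\RR$ and $Z\in\RR^d$, and put $Y=T_1(X)\sim\mu$. Monotonicity gives $\langle Y,X\rangle\ge0$. Thus $\langle Y,e\rangle\ge a$ implies $Z_0\ge-\alpha\|Z\|\|Y\|/a$, and Markov's inequality gives
\[
\mu\{\langle y,e\rangle\ge a\}\le\PP(Z_0\ge-\sqrt\alpha)+\frac{\sqrt\alpha}{a}\sqrt{d\,\E\|Y\|^2}.
\]
The right side tends to $1/2$ as $\alpha\to0$. This contradicts the choice of $a$ once $\alpha$ is small.
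\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:low}}]
Both parts use examples $z=(j,\zeta)$, with $j\in\{0,1\}$, and the loss
\[
\ell(f,z)=\tfrac1n\Psi_j(\sqrt nf)-\langle\Sigma_j^{1/2}\zeta,f\rangle .
\]
Under $\PP_j$, the first component equals $j$ and $\zeta$ is uniform on $[-\sqrt3,\sqrt3]^d$. Put $\xi_i=n^{-1/2}\sum_{z\in\mathcal S_i}\zeta$ and $T_j=(\nabla\Psi_j)^{-1}$. Under $\PP_j$,
\[
\sqrt n\,\hat f_i=T_j(\Sigma_j^{1/2}\xi_i),\qquad\sqrt n\,f_*=T_j(0),\qquad\nabla\ell(f_*,z)=-\Sigma_j^{1/2}\zeta .
\]
For both choices of $(\Psi_j,\Sigma_j)$ below, the assumptions hold with constants depending only on $d$.

Let $\Delta=\|T_1(0)-T_0(0)\|$. Suppose the laws of the rule's input under $\PP_0$ and $\PP_1$ are within total variation distance $1/4$. Then under one of them, with probability at least $3/8$, the output is at distance at least $\Delta/(2\sqrt n)$ from $f_*$. On that event its excess risk is at least $\eta\Delta^2/(8n)$.

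(a) Use Lemma~\ref{lem:two}, so that $\Delta$ is a positive constant. If the $\xi_i$ were standard Gaussian, $(\sqrt n\hat f_i)_{i\le m}$ would have law $\mu^{\otimes m}$ under both distributions. By Lemma~\ref{lem:bcg}, the relative entropy of $(\xi_i)_{i\le m}$ with respect to the standard Gaussian is $md\cdot o(1/n)$. This tends to zero uniformly over $m\le n$. Pinsker's inequality gives total variation at most $1/4$ for $n\ge n_0$.

(b) Fix a smooth $\beta$ supported in the unit ball, with $\|D^2\beta\|\le1/2$ and $\nabla\beta(0)\ne0$. Take
\[
\Sigma_0=\Sigma_1=I,\qquad\Psi_0(y)=\tfrac12\|y\|^2,\qquad\Psi_1(y)=\Psi_0(y)+r^2\beta(y/r),\qquad r=\tfrac12(4m)^{-1/d}.
\]
Then $\Delta\ge\frac23r\|\nabla\beta(0)\|$. Each coordinate of $\xi_i$ is log-concave with variance one, so its density is at most $1$. Hence all $\|\xi_i\|$ exceed $r$ with probability at least $1-m(2r)^d=3/4$.

Use the same vectors $\zeta$ under both distributions. On this event, $\sqrt n\hat f_i=\xi_i$ under both, and the two losses coincide near each $\hat f_i$. The two inputs are then identical, so their total variation distance is at most $1/4$.
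\end{proof}

\subsection{Proof of Theorem \ref{thm:breg}}
\begin{proof}
Let $z'_1,\dots,z'_k$ be the server's examples, and put $\phi(f,z)=\nabla\ell(f,z)-\nabla\ell(f_*,z)$. By \eqref{eq:centroid} and strong convexity,
\[
\eta\|\check f-f_*\|\le\|U\|,\qquad U=\nabla\hat R_0(\check f)-\nabla\hat R_0(f_*)=\frac1{mk}\sum_{i,j}\phi(\hat f_i,z'_j).
\]
Two terms are independent if they share neither index. The fraction of pairs sharing an index is at most $1/m+1/k$. By \eqref{eq:basic}, each term has second moment at most $\kappa^2L^2/n$. Therefore
\[
\E\|U-\E U\|^2\le\frac{\kappa^2L^2}{n}\Big(\frac1m+\frac1k\Big).
\]

It remains to bound $\E U=\E\nabla R(\hat f_1)$. Let $z$ be the first example in $\mathcal S_1$. Replace it by an independent copy $z'$, and call the new minimizer $\hat f'_1$. Then $\E\nabla\ell(\hat f'_1,z)=\E U$. By symmetry, $\E\nabla\ell(\hat f_1,z)=\E\nabla\hat R_1(\hat f_1)=0$. Hence $\|\E U\|\le G\,\E\|\hat f'_1-\hat f_1\|$.

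The gradient of the modified empirical risk at $\hat f_1$ is $\frac1n[\nabla\ell(\hat f_1,z')-\nabla\ell(\hat f_1,z)]$. By \eqref{eq:basic}, its norm is at most $2(1+\kappa)L/n\le4\kappa L/n$. So $\|\hat f'_1-\hat f_1\|\le4\kappa L/(\eta n)$ and $\|\E U\|\le4\kappa^2L/n$. The theorem follows from $R(\check f)-R(f_*)\le\frac{G}{2\eta^2}\|U\|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stab}}\label{sec:stab}
In this subsection, $X\lesssim Y$ means $X\le C\Lambda^CY$. We write $\|\cdot\|_p$ for the norm of $L^2(p)$, and $\|\cdot\|_{E,p}$ for its restriction to a set $E$. Unweighted $L^2$ norms refer to Lebesgue measure. Both gradients are bounded on $B(0,K^2)$, so we may assume $\delta$ is small enough that $b\le1/\Lambda$ and $B_*\subset\Omega$.

\emph{Reduction to smooth potentials.} Put $\nu=p_{\Phi_1}-p_{\Phi_0}$ and $q=p_{\Phi_0}+p_{\Phi_1}$. The hypothesis gives
\[
\|\nu\|_Q\le\min\big\{q(Q),\,2\delta\sqrt{q(Q)}+2\delta^2\big\}\le4\delta\sqrt{q(Q)}.
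\]
Under mollification at a small scale the potentials stay in $\mathcal C_{2K}$. Their gradients converge uniformly, and their Hessians converge boundedly almost everywhere. Since $\mathcal Q$ is finite, we may assume that $\Phi_0,\Phi_1\in\mathcal C_{2K}$ are smooth and that
\begin{equation}\label{eq:hyp}
\|\nu\|_Q\le5\delta\sqrt{q(Q)}\qquad\text{for all }Q\in\mathcal Q .
\end{equation}
No constant below depends on derivatives of the potentials beyond the second.

\emph{An exact linear equation.} For $t\in[0,1]$, put
\[
u=\Phi_1-\Phi_0,\qquad\Phi_t=\Phi_0+tu,\qquad H_t=D^2\Phi_t,\qquad p_t=p_{\Phi_t},
\]
\[
\cL_tw=\tr(H_t^{-1}D^2w)-\langle\nabla\Phi_t,\nabla w\rangle .
\]
The cofactor matrix of $H_t$ is divergence free, so $p_t\cL_tw=\dv(p_tH_t^{-1}\nabla w)$. Differentiating $p_t$ in $t$ gives
\begin{equation}\label{eq:dt}
\partial_t\log p_t=\cL_tu,\qquad|\cL_tu(y)|\le C(1+\|y\|^2).
\end{equation}
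Define
\[
\bar p=\int_0^1p_t\,dt,\qquad A=\int_0^1p_tH_t^{-1}\,dt,\qquad
\cL w=\frac{\dv(A\nabla w)}{\bar p}=\frac1{\bar p}\int_0^1p_t\,\cL_tw\,dt .
\]
Then $c\bar pI\preceq A\preceq C\bar pI$. The last expression for $\cL$ shows that
\begin{equation}\label{eq:nondiv}
|\cL w|\le C\|D^2w\|+C(1+\|y\|)\|\nabla w\|.
\end{equation}
By \eqref{eq:dt}, on $\Omega$ we have $p_t\ge cp_0$ for $t\le\Lambda^{-2}$ and $p_t\ge cp_1$ for $t\ge1-\Lambda^{-2}$. Integrating in $t$ gives
\begin{equation}\label{eq:pde}
\dv(A\nabla u)=\nu,\qquad|\nu|\le C(1+\|y\|^2)\bar p,\qquad q\le C\Lambda^2\bar p\ \text{ on }\Omega .
\end{equation}

\emph{The dual problem.} Let $\mathcal V$ be the Sobolev space of functions with $w,\nabla w\in L^2(\bar p)$. Smooth compactly supported functions are dense in it. Each $p_t$ is a Lipschitz image of $\gamma$, so $\operatorname{Var}_{p_t}w\le C\|\nabla w\|_{p_t}^2$. Since $p_t\ge c$ on $B_*$, the same bound holds with $w$ centered at its Lebesgue mean over $B_*$. Integrating in $t$ gives the Poincar\'e inequality
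\[
\operatorname{Var}_{\bar p}w\le C\|\nabla w\|_{\bar p}^2 .
\]

Let $\psi$ be smooth, with $\int\psi=0$ and $\psi/\bar p\in L^2(\bar p)$. By the Lax--Milgram theorem, there is a unique $w_\psi\in\mathcal V$ with $\int w_\psi\bar p=0$ and
\begin{equation}\label{eq:weak}
-\int\langle A\nabla w_\psi,\nabla v\rangle=\int\psi v\qquad\text{for all }v\in\mathcal V .
\end{equation}
It is smooth, solves $\cL w_\psi=\psi/\bar p$, and satisfies $\|w_\psi\|_{\bar p}\le C\|\psi/\bar p\|_{\bar p}$. We have $u\in\mathcal V$ and $\nu/\bar p\in L^2(\bar p)$, so \eqref{eq:pde} shows that $u-w_\nu$ is constant. Symmetry of $A$ gives
\begin{equation}\label{eq:dual}
\int\phi\,w_\psi=\int\psi\,w_\phi,\qquad\text{and in particular}\qquad\int\psi u=\int w_\psi\,\nu .
\end{equation}

Solutions of divergence-form equations with merely bounded coefficients need not have two derivatives in $L^2$. The next lemma shows that our operator has enough structure to give them.

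\begin{lemma}\label{lem:H2}
If $w\in\mathcal V$ is smooth and $\cL w\in L^2(\bar p)$, then $\|D^2w\|_{\Omega,q}\le C\Lambda\|\cL w\|_{\bar p}$.
\end{lemma}
\begin{proof}
First let $w$ have compact support. Write $Jw=(D^2w,\nabla w)$. At each point, equip such pairs with the inner product
\[
\langle(M,v),(M',v')\rangle_t=\tr(H_t^{-1}MH_t^{-1}M')+\langle v,v'\rangle .
\]
Its norm $|\cdot|_t$ is equivalent to the Euclidean norm, uniformly in $t$ and $y$.

For a smooth compactly supported vector field $X$, Gaussian integration by parts gives
\[
\int\big(\dv X-\langle\xi,X\rangle\big)^2\gamma=\int\big(\tr((DX)^2)+\|X\|^2\big)\gamma .
\]
Take $X=\nabla w\circ(\nabla\Phi_t)^{-1}$. At $\xi=\nabla\Phi_t(y)$ we have $DX=D^2w\,H_t^{-1}$. Changing variables yields
\begin{equation}\label{eq:boch}
\int(\cL_tw)^2p_t=\int|Jw|_t^2\,p_t .
\end{equation}

We must show that averaging $\cL_tw$ over $t$ does not cancel too much. Fix $y$ and put $\pi(t)=p_t(y)/\bar p(y)$ and $g(t)=\cL_tw(y)$. Then $\pi$ is a probability density on $[0,1]$, and $g$ has mean $\bar g=\cL w(y)$ under it. With primes denoting derivatives in $t$,
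\[
g'=-\langle Jw,Ju\rangle_t,\qquad(\log\pi)''=-|Ju|_t^2 .
\]
Following the local proof of Pr\'ekopa's theorem \cite{BBN}, set
\[
\theta(t)=\frac1{\pi(t)}\int_0^t(g-\bar g)\pi .
\]
Then $\theta(0)=\theta(1)=0$ and $g-\bar g=\theta'+\theta(\log\pi)'$. Integration by parts gives two expressions for $V=\int_0^1(g-\bar g)^2\pi$:
\begin{align*}
V&=\int_0^1(g-\bar g)(\theta\pi)'=\int_0^1\theta\,\langle Jw,Ju\rangle_t\,\pi,\\
V&=\int_0^1\big(\theta'+\theta(\log\pi)'\big)^2\pi=\int_0^1\big(\theta'^2+\theta^2|Ju|_t^2\big)\pi .
\end{align*}
In the identity $\bar g^2=\int_0^1g^2\pi-V$, write $V$ as twice the first expression minus the second. Multiply by $\bar p$, integrate in $y$, and use \eqref{eq:boch}. The result is a sum of squares:
\begin{equation}\label{eq:sos}
\int(\cL w)^2\bar p=\int\!\!\int_0^1\Big(|Jw-\theta Ju|_t^2+\theta'^2\Big)p_t\,dt\,dy .
\end{equation}

Let $y\in\Omega$ and $t\in I_0=[0,\Lambda^{-2}]$. Then $p_t\ge cp_0$ and $|Ju|_t\le C\Lambda$. Also $\theta(t)^2\le\Lambda^{-2}\int_{I_0}\theta'^2$, since $\theta(0)=0$. Hence
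\[
\|D^2w\|^2\le C|Jw-\theta Ju|_t^2+C\int_{I_0}\theta'^2 .
\]
Averaging over $t\in I_0$ and multiplying by $p_0$ gives
\[
\|D^2w\|^2p_0\le C\Lambda^2\int_{I_0}\big(|Jw-\theta Ju|_t^2+\theta'^2\big)p_t\,dt .
\]
The same argument near $t=1$ handles $p_1$. Integrating over $\Omega$ and using \eqref{eq:sos} proves the lemma for compactly supported $w$.

For general $w$ we use the product rule
\begin{equation}\label{eq:prod}
\cL(\chi w)=\chi\cL w+w\cL\chi+2\bar p^{-1}\langle A\nabla\chi,\nabla w\rangle .
\end{equation}
Take $\chi_j=\chi(\cdot/j)$, where $\chi$ is a smooth compactly supported cutoff equal to $1$ on the unit ball. By \eqref{eq:nondiv}, $|\cL\chi_j|+\|\nabla\chi_j\|\le C1_{\{\|y\|\ge j\}}$. So $\cL(\chi_jw)\to\cL w$ in $L^2(\bar p)$, while $\chi_jw=w$ on $\Omega$ for large $j$.
\end{proof}

From now on, fix $x$ with $\|x\|\le K^2$. For a power of two $s\in[b,1]$, call a smooth $\psi$ an \emph{$s$-bump} if it is supported in $B(x,s)$, satisfies $|\psi|\le s^{-d}$ and $\int\psi=0$, and, when $s<1$, is orthogonal to all affine functions.

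\begin{lemma}\label{lem:decay}
Let $\psi$ be an $s$-bump and $w=w_\psi$. For $s\le r\le1$, put $\omega(r)=\min\{s^{2-d/2},r^{2-d/2}\}$. Then
\[
\text{\rm(a)}\ \|w\|_{\bar p}\lesssim s^{2-d/2},\qquad
\text{\rm(b)}\ \|D^2w\|_{\Omega,q}\lesssim s^{-d/2},\qquad
\text{\rm(c)}\ \|D^2w\|_{\Omega\setminus B(x,5r),q}\lesssim r^{-2}\omega(r).
\]
\end{lemma}
\begin{proof}
On $B_*$ the weights $\bar p$ and $q$ are bounded above and below, and $A$ is uniformly elliptic. Since $\|\psi\|_{L^2}\le Cs^{-d/2}$, part (b) follows from Lemma~\ref{lem:H2}.

For $s=1$, part (a) is the Lax--Milgram bound. For $s<1$, let $v=w_\phi$ with $\phi=w\bar p$, so that $\cL v=w$. By \eqref{eq:dual}, $\|w\|_{\bar p}^2=\int\psi v$. Subtracting from $v$ its best affine approximation on $B(x,s)$ and applying Lemma~\ref{lem:H2} gives
\[
\|w\|_{\bar p}^2\le Cs^{-d/2}\,s^2\|D^2v\|_{L^2(B(x,s))}\lesssim s^{2-d/2}\|w\|_{\bar p}.
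\]

For (c), let $U=\{2r<\|y-x\|<6r\}\subset B_*$, and let $\bar w$ be the Lebesgue mean of $w$ on $U$. We claim that
\begin{equation}\label{eq:ann}
\|w-\bar w\|_{L^2(U)}\lesssim\omega(r).
\end{equation}
The bound by $s^{2-d/2}$ follows from (a). For the other bound, let $\phi\in C_c^\infty(U)$ have mean zero and $\|\phi\|_{L^2}=1$, and put $v=w_\phi$. The annulus is connected because $d\ge2$, so its Poincar\'e constant is at most $Cr$. Testing the equation \eqref{eq:weak} for $v$ against $v$ itself therefore gives $\|\nabla v\|_{L^2(B_*)}\le Cr$.

On $B(x,2r)$ we have $\dv(A\nabla v)=0$. Let $\bar v$ be the mean of $v$ on this ball. The De Giorgi--Moser local bound \cite[Theorem 4.1]{HL}, whose constant depends only on the dimension and the ellipticity, gives the first inequality in
\[
\sup_{B(x,r)}|v-\bar v|\le Cr^{-d/2}\|v-\bar v\|_{L^2(B(x,2r))}\le Cr^{2-d/2}.
\]
The second is Poincar\'e's inequality. Since $\|\psi\|_{L^1}\le C$, equation \eqref{eq:dual} yields
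\[
\Big|\int\phi w\Big|=\Big|\int\psi(v-\bar v)\Big|\le Cr^{2-d/2}.
\]
Taking the supremum over $\phi$ proves \eqref{eq:ann}.

Since $\dv(A\nabla w)=0$ on $U$, Caccioppoli's inequality bounds the $L^2$ norm of $\nabla w$ on $\{3r\le\|y-x\|\le5r\}$ by $Cr^{-1}\|w-\bar w\|_{L^2(U)}$. Let $\chi$ be smooth, equal to $0$ on $B(x,3r)$ and to $1$ outside $B(x,5r)$, with $\|\nabla\chi\|\le C/r$ and $\|D^2\chi\|\le C/r^2$. Then $\chi\cL w=0$. By \eqref{eq:nondiv}, \eqref{eq:prod} and \eqref{eq:ann},
\[
\|\cL(\chi(w-\bar w))\|_{\bar p}\lesssim r^{-2}\omega(r).
\]
Lemma~\ref{lem:H2}, applied to $\chi(w-\bar w)$, gives (c).
\end{proof}

\begin{lemma}\label{lem:test}
Every $s$-bump $\psi$ satisfies $|\int\psi u|\lesssim bs$.
\end{lemma}
\begin{proof}
By \eqref{eq:dual}, we must bound $\int w\nu$ for $w=w_\psi$. Since $\delta\le b^{d/2}$ and $d\ge2$,
\begin{equation}\label{eq:scale}
\delta\lambda^{2-d/2}\le b\lambda\le bs\qquad\text{for all }\lambda\in[b,s].
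\end{equation}
By \eqref{eq:D1}, \eqref{eq:pde} and Lemma~\ref{lem:decay}(a), the integral outside $\Omega$ is at most $Ce^{-c\Lambda^2}\|w\|_{\bar p}\lesssim\delta s^{2-d/2}\le bs$.

By \eqref{eq:D2}, the weight $q$ is comparable to a constant on each $Q\in\mathcal Q$. So \eqref{eq:hyp} and equivalence of norms on affine functions give
\begin{equation}\label{eq:aff}
\Big|\int_Qa\,\nu\Big|\le C\delta\|a\|_{Q,q}\qquad\text{for affine }a .
\end{equation}
If $Q$ has side $b$, then \eqref{eq:aff} holds for every function $a$. This follows from Cauchy--Schwarz, because $|\nu|\le q$ and $q(Q)\le Cb^d\le C\delta^2$.

Let $P_\rho$ be the orthogonal projection of $L^2(\Omega)$ onto the functions that are affine on each dyadic cube of side $\rho$. On $\Omega$,
\[
w=P_{1/\Lambda}w+\sum_{b<\rho\le1/\Lambda}P_{\rho/2}(w-P_\rho w)+(w-P_bw),
\]
where $\rho$ runs over powers of two. For $Q$ of side $\rho$, put $e_Q=\|w-P_\rho w\|_{Q,q}$. Applying \eqref{eq:aff} to each term gives
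\begin{equation}\label{eq:sum}
\Big|\int_\Omega w\nu\Big|\le C\delta\sum_{Q\text{ of side }1/\Lambda}\|w\|_{Q,q}+C\delta\sum_{Q\in\mathcal Q}e_Q .
\end{equation}
By \eqref{eq:pde} and Lemma~\ref{lem:decay}(a), $\|w\|_{\Omega,q}\lesssim s^{2-d/2}$. The first sum has $(2\Lambda^2)^d$ terms, so it contributes $\lesssim bs$.

For the second sum we use
\[
e_Q\le C\min\big\{\|w\|_{Q,q},\ \rho^2\|D^2w\|_{Q,q}\big\}.
\]
Fix $\rho$, put $r_0=\max\{s,\rho\}$, and group the cubes of side $\rho$ by their distance from $x$.
\begin{itemize}
\item Suppose the distance is less than $5r_0$ and $\rho\ge s$. There are at most $C$ such cubes, so their $e_Q$ sum to $\lesssim s^{2-d/2}$.
\item Suppose the distance is less than $5r_0$ and $\rho<s$. There are at most $C(s/\rho)^d$ such cubes. By Cauchy--Schwarz and Lemma~\ref{lem:decay}(b), their sum is $\lesssim(s/\rho)^{d/2}\rho^2s^{-d/2}=\rho^{2-d/2}$.
\item For each power of two $r\in[r_0,1]$, take the cubes at distance in $[5r,10r)$, or at distance at least $5$ when $r=1$. Their number is $\lesssim(r/\rho)^d$. By Cauchy--Schwarz and Lemma~\ref{lem:decay}(c), their sum is $\lesssim(\rho/r)^{2-d/2}\omega(r)$. If $d\le4$, this is at most $s^{2-d/2}$. If $d>4$, it is at most $\rho^{2-d/2}\le b^{2-d/2}$.
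\end{itemize}
Each group thus sums to $\lesssim\lambda^{2-d/2}$ for some $\lambda\in[b,s]$. Over all $\rho$ there are at most $C\Lambda^2$ groups. The lemma follows from \eqref{eq:scale} and \eqref{eq:sum}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:stab}}]
Fix a smooth probability density $\varphi$ supported in the unit ball, and a coordinate $j$. Put
\[
\varphi_s(y)=s^{-d}\varphi\big((y-x)/s\big),\qquad M_s=\int\varphi_s\,\partial_ju=-\int u\,\partial_j\varphi_s .
\]
Since $\nabla u$ is $C$-Lipschitz, $|\partial_ju(x)-M_b|\le Cb$.

The function $c\,\partial_j\varphi_1$ is a $1$-bump, so $|M_1|\lesssim b$ by Lemma~\ref{lem:test}. For each power of two $s\in[2b,1]$, the function $c\,s\,\partial_j(\varphi_s-\varphi_{s/2})$ is an $s$-bump. It is orthogonal to affine functions because $\varphi_s-\varphi_{s/2}$ has integral zero. Lemma~\ref{lem:test} gives $|M_s-M_{s/2}|\lesssim b$.

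There are at most $C\Lambda$ such scales. Summing over them gives $|\partial_ju(x)|\lesssim b\le2\delta^{2/d}$, uniformly in $j$ and in $\|x\|\le K^2$.
\end{proof}

\end{document}
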